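# BAUM GROWTH TRANSFORMATIONS BY RADICALS ON HIGH-RANK ALGEBRAIC MANIFOLDS OF ANY DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Baum–Eagon inequality [1] gives an explicit growth transformation for polynomials with non-negative coefficients on a product of simplices Δ. It was carried over to rational functions in [2]. Kanevsky [3] showed that, after a large constant is added, the same map works for an analytic function at an inner point of a domain D ⊂ Δ. But a manifold cut out by equations has no inner points, and the map generally leaves it.

We construct a growth transformation that stays exactly on D. We assume that the constraints are regular and that the equations are m polynomials of degree at most d, whose leading forms have large rank in terms of d and m. Generic equations in sufficiently many variables meet the rank condition. For fixed degree and number of constraints, a step takes a bounded number of real roots and of function and gradient evaluations, and a linear number of other operations. For an objective with Lipschitz gradient, one constant serves all of D, boundary included. The rank required is enormous, so this is an existence theorem and not a practical algorithm.

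## 1. Introduction

We study the problem of [3] in the presence of equations.

**Problem:** Let Δ be the set

$$x_{ij}\ge0,\qquad \sum_{j=1}^{t_i}x_{ij}=1,\qquad i=1,\dots,r,$$

in $n=\sum t_i$ variables. Let $A$ be its affine hull, with direction space $\vec A$, and let

$$D=\{x\in A:\ g_1(x)=\dots=g_m(x)=0,\ \ s_1(x)\ge0,\dots,s_p(x)\ge0\}\ne\emptyset .$$

Here $g_j$ is a real polynomial on $A$ of degree $d_j$, with $2\le d_j\le d$. The functions $s_1,\dots,s_n$ are the coordinates $x_{ij}$, and any further $s_l$ have Lipschitz gradients. Given $f$, find a finite formula $T:D\to D$ that increases $f$ without using its Hessian.

The main theorem of [3] concerns the map

$$x_{ij}\mapsto \frac{x_{ij}\,(\partial_{ij}f+C_i)}{\sum_k x_{ik}\,(\partial_{ik}f+C_i)} .\tag{1}$$

It gives growth at $x$ for large $C_i$, provided that $D$ contains a ball around $x$. On Δ itself, later work removed analyticity [4] and analysed the iteration with a fixed constant [5]. Convergence of a related entropic method under linear constraints is studied in [6].

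For general non-linear equations, one returns to the manifold by a limiting process, such as Newton's method [7] or homotopy continuation [8]. Finite rational formulas, known as sprays, exist on special manifolds. These include homogeneous spaces [9], retract rational varieties [10] and complex cubic hypersurfaces [11]. Even for one equation, returning along a fixed line means solving an equation of degree $d$, which for $d\ge5$ cannot in general be done by radicals.

We show that a large number of variables removes this obstacle. The starting point is the diagonalization method of Brauer [12] and Birch [13], which also gives Zariski density of solutions [14, 15]. Those results concern non-real fields or odd degrees. We need a real solution, in every degree, uniformly close to a prescribed point. We know of no earlier finite formula with these properties.

## 2. Main Results

We need four definitions.

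**Regularity:** $D$ is *regular* if, at each $x\in D$, the differentials of the $g_j$ and of those $s_l$ that vanish at $x$ are linearly independent on $\vec A$. We write $\mathcal T_x=\vec A\cap\ker Dg(x)$.

**Rank:** The (Birch) rank of a form $F$ is the complex codimension of $\{\nabla F=0\}$. Let $F_j$ be the leading form of $g_j$ on $\vec A$. The *rank of $g$* is the least rank of a non-trivial complex combination $F_\lambda=\sum\lambda_jF_j$ of forms of equal degree.

**Formula:** A *formula* is a finite program without loops. It may use real constants, arithmetic operations, comparisons, and real roots of order at most $d$ of non-negative numbers. Complex numbers are stored as pairs of reals. The output is a semialgebraic function of the input.

**Direction:** Let $D$ be regular and $x\in D$. Given a covector $\phi$ and a number $e$, consider the square linear system for $(u,\rho)\in\mathcal T_x\times\mathbb R^p$:

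$$Ds_l(x)u=s_l(x)\rho_l+e\quad(1\le l\le p),\qquad \sum_l\rho_lDs_l(x)=\phi\ \text{ on }\mathcal T_x.\tag{2}$$

It is non-singular. Indeed, if $\phi=0$ and $e=0$, then $\sum s_l\rho_l^2=0$. Regularity then gives $\rho=0$, and the first $n$ equations give $u=0$.

Let $(v,\rho)$ be the solution for $(\phi,e)=(Df(x),0)$, and let $(w,\tau)$ be the solution for $(\phi,e)=(0,1)$. Since $v_{ij}=x_{ij}\rho_{ij}$, we have

$$\sigma(x):=\sum_ls_l\rho_l^2=Df(x)v\ \ge\ |v|^2 .$$

The vector $v$ is a direction of affine-scaling type [16]. The vector $w$ bends the step inward, as in [17].

**Theorem 1:** *For all $d\ge2$ and $m\ge1$ there is $R=R(d,m)$ such that the following holds whenever $D$ is regular and $g$ has rank at least $R$.*

*(a) There are $\delta,K>0$ and a formula $\Pi$ such that, for every $y\in A$ within distance $\delta$ of $D$,*

$$\Pi(y)\in A,\qquad g(\Pi(y))=0,\qquad |\Pi(y)-y|\le K|g(y)|.\tag{3}$$

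*The formula uses one evaluation of $Dg$, $O(1)$ evaluations of $g$, $O(1)$ roots and $O(n)$ other operations. The constants in these counts depend only on $d$ and $m$.*

*(b) Let $f$ have a Lipschitz gradient near $D$. There are $\kappa,C_0>0$ such that, for all $C\ge C_0$ and all $x\in D$, the point*

$$T^C(x)=\Pi\Big(x+\frac vC+\frac{\kappa\sigma}{C^2}\,w\Big)\tag{4}$$

*satisfies*

$$T^C(x)\in D,\qquad f(T^C(x))\ge f(x)+\frac{\sigma(x)}{2C}.\tag{5}$$

**Proof:** We first find planes on which the non-linear part of a system is invariant under rotation. This solves a generic system with a small constant term (Steps 1 and 2). The rank condition supplies a generic system very near any given point (Steps 3 and 4). Step 5 proves growth. We fix $(d_1,\dots,d_m)$, for which there are finitely many choices.

*Step 1 (Rotation-invariant subspaces).* A polynomial in $a,\bar a$ on $\mathbb C^\nu$ is a sum of components $h$ satisfying $h(\zeta a)=\zeta^\alpha\bar\zeta^\beta h(a)$. Call such a component *unbalanced* if $\alpha\ne\beta$. We prove two statements by adapting Birch's induction [13], with "unbalanced" in place of "odd". Rotation-invariant sections were obtained by topological methods in [18], but here they must be given by a formula.

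$(B_d)$ Fix $\ell$ and a number of unbalanced components of degree at most $d$. For some $\nu$, a formula takes any such components on $\mathbb C^\nu$ and returns a basis of an $\ell$-dimensional complex subspace on which they all vanish.

$(B'_d)$ Fix $\ell$, $q$, a number of polynomials and a bound on their degrees. For some $\nu_1,\dots,\nu_q$, a formula takes any such polynomials on $\prod_i\mathbb C^{\nu_i}$ and returns $\ell$-dimensional subspaces $V_i\subset\mathbb C^{\nu_i}$ with this property. On $\prod V_i$, every multi-homogeneous component vanishes if, in some factor, it is unbalanced and of degree at most $d$.

To see that $(B_d)$ implies $(B'_d)$, treat the factors in the order $i=q,\dots,1$. At stage $i$, take the components that are unbalanced and of degree at most $d$ in factor $i$. Expand them in the coordinates of $\mathbb C^{\nu_1},\dots,\mathbb C^{\nu_{i-1}},V_{i+1},\dots,V_q$ and their conjugates. The coefficients are unbalanced components on $\mathbb C^{\nu_i}$. Their number is bounded in terms of the fixed data and $\nu_1,\dots,\nu_{i-1}$. So we can choose $\nu_1,\nu_2,\dots$, in this order, so that $(B_d)$ supplies each $V_i$.

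The statement $(B_0)$ is vacuous. Assume $(B_{d-1})$. By passing to nested subspaces, it suffices to prove $(B_d)$ for one component $h$, with $\alpha+\beta=d$. Apply $(B'_{d-1})$ to $h$ on a direct sum of $3\ell$ factors, obtaining lines $\mathbb Ce_i$. A term of $h$ that involves two or more factors has degree less than $d$ in each, and is unbalanced in at least one. Hence

$$h\Big(\sum\zeta_ie_i\Big)=\sum\gamma_i\,\zeta_i^\alpha\bar\zeta_i^\beta .$$

Split the indices into $\ell$ triples. In each triple, linear algebra gives real numbers $r_i$, not all zero, with $\sum r_i\gamma_i=0$. Put $\zeta_i=|r_i|^{1/d}$, multiplied by the constant $\exp(\pi\sqrt{-1}/(\alpha-\beta))$ if $r_i<0$. Then $\zeta_i^\alpha\bar\zeta_i^\beta=r_i$. The $\ell$ vectors $\sum\zeta_ie_i$, one for each triple, are independent, and $h$ vanishes on their span. This proves $(B_d)$.

*Step 2 (Solving a generic system).* Take the dimensions in $(B'_d)$ for $m$ polynomials of degree at most $d$, with $\ell=q=m$, and put $k=\sum\nu_i$. Let $\mathcal P$ be the space of real polynomial maps $P:\mathbb R^k\to\mathbb R^m$ with $\deg P_j\le d_j$. Write

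$$P=P(0)+L+H,$$

where $L$ is linear and $H$ collects the terms of degree at least two.

Apply $(B'_d)$ to $a\mapsto H(\operatorname{Re}a)$ on $\mathbb C^k=\bigoplus\mathbb C^{\nu_j}$. We get subspaces $V_1,\dots,V_m$, which we regard as $k\times m$ matrices of rank $m$. For $a_j\in V_j$, the value $H(\operatorname{Re}\sum\zeta_ja_j)$ depends on the $\zeta_j$ only through their moduli.

The $V_j$ are computed from $H$ alone. So for each $H$, every $\det(LV_j)$ is a non-zero polynomial in the entries of $L$. Outside a semialgebraic set of pairs $(L,H)$ with empty interior, we can therefore solve for $a_j\in V_j$ such that $La_j$ is the $j$-th unit vector. If all $|\zeta_j|=t$, then

$$P\Big(\operatorname{Re}\sum\zeta_ja_j\Big)=\operatorname{Re}\zeta+\chi,\qquad \chi=P(0)+H\Big(t\operatorname{Re}\sum a_j\Big).$$

Thus, provided all $|\chi_j|\le t$, an exact zero of $P$ is

$$z=\operatorname{Re}\sum_j\zeta_ja_j,\qquad \operatorname{Re}\zeta_j=-\chi_j,\qquad \operatorname{Im}\zeta_j=\sqrt{t^2-\chi_j^2}.\tag{6}$$

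We also need a bound on the $a_j$. They are semialgebraic functions of $(L,H)$. By cell decomposition, there is a non-zero polynomial $\Theta(P)$, depending only on $(L,H)$, such that they are defined and continuous on $\{\Theta\ne0\}$. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth [19, §2.6]. Apply this on the graph of $1/\Theta$. We obtain an integer $\mu\ge1$ such that, on each bounded subset of $\mathcal P$,

$$|a_j|=O(|\Theta(P)|^{-\mu}).\tag{7}$$

The objects $k$, $\Theta$ and $\mu$ depend only on $d$ and the degrees $d_j$.

*Step 3 (Generic sections).* Put $R_1=m+\dim\mathcal P$ and $R=R_1+m$. We use three standard facts about forms of degree at least two.

(i) A linear substitution does not increase rank. The new critical cone contains the preimage of the old one, and taking a linear preimage of a cone does not increase its codimension.

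(ii) A limit of forms of rank at most $N$ has rank at most $N$. This is semicontinuity of fibre dimension in a projective family.

(iii) The critical set of a polynomial has codimension at least the rank of its leading form, because its points at infinity are critical for that form.

**Claim 1.** For almost every linear map $W:\mathbb R^R\to\vec A$, the system $(F_j\circ W)$ has rank at least $R_1$.

Work over $\mathbb C$, and fix $\lambda$ and $z\ne0$. We show that the maps $W$ with $W^T\nabla F_\lambda(Wz)=0$ have codimension at least $R-1$. We may take $z$ to be the first basis vector. Either the first column of $W$ is critical for $F_\lambda$, a condition of codimension at least $R$, or each of the other $R-1$ columns lies in a hyperplane determined by the first.

The pairs $([\lambda],z)$ form a set of dimension at most $m-1+R$. So for $W$ outside a proper algebraic subset, the critical pairs have dimension at most $m$. Each $F_\lambda\circ W$ then has rank at least $R-m$. This proves Claim 1.

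**Claim 2.** Let $Q$ be a real system of degrees $d_j$ and rank at least $R_1$, in any number of variables. Let $c_0$ be a zero at which $DQ$ is onto, and let $E$ range over real matrices with $k$ columns. Then $\Theta(Q(c+E\,\cdot))$ does not vanish identically on any neighbourhood of $(c_0,0)$ in $\{(c,E):Q(c)=0\}$.

This is a form of the universality of high-rank systems [20], and we give a direct proof. Consider the map $\Gamma(c,E)=Q(c+E\,\cdot)\in\mathcal P$ and a non-zero linear functional $\Lambda$ on $\mathcal P$. Let $d'$ be the largest $d_j$ such that $\Lambda$ involves the $j$-th component. Write $e_0=c$, and let $e_1,\dots,e_k$ be the columns of $E$. The part of $\Lambda\circ\Gamma$ of degree $d'$ is

$$\sum_{|\alpha|=d'}\ \sum_{j:\,d_j=d'}\lambda_{j\alpha}\,\tilde Q_j(e_0^{\alpha_0},\dots,e_k^{\alpha_k}).$$

Here $\tilde Q_j$ is the polarization of the leading form of $Q_j$, exponents denote repeated arguments, and the $\lambda_{j\alpha}$ are not all zero.

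Multiply each $e_i$ by $\theta^{(d'+1)^i}$. Different $\alpha$ acquire different powers of $\theta$. After normalizing and letting $\theta\to\infty$, a single $\alpha$ with $(\lambda_{j\alpha})_j\ne0$ remains. Setting all $e_i$ equal then gives a non-trivial combination of the leading forms of $Q$. By (i)–(iii), the critical set of $\Lambda\circ\Gamma$ has codimension at least $R_1$. The same bound holds for its real points.

Now let $[\Lambda]$ vary over a projective space of dimension $\dim\mathcal P-1$. It follows that $\Gamma$ is a submersion outside a semialgebraic set of codimension at least $m+1$. The neighbourhood in the claim has codimension $m$, so it contains a point where $\Gamma$ is a submersion. Near that point, $\Gamma$ takes all nearby values in $\mathcal P$. Some of these have $P(0)=0$ and $\Theta(P)\ne0$, since $\Theta$ does not involve the constant term. This proves Claim 2.

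*Step 4 (Uniform return to the manifold).* Fix $W$ as in Claim 1. Let $y$ range over a small compact neighbourhood of $D$ in $A$. All estimates in this step are uniform in $y$. Let $G$ be the restriction of $Dg(y)$ to $\vec A$, put $N_y=G^T(GG^T)^{-1}$, and define

$$Q_y(\xi,\eta)=g(y+N_y\xi+W\eta),\qquad(\xi,\eta)\in\mathbb R^m\times\mathbb R^R .$$

Then $Q_y(0)=g(y)$ and $\partial_\xi Q_y(0)=I$. By (i), $Q_y$ has rank at least $R_1$. The implicit function theorem describes its zeros near the origin as $\xi=\varphi_y(\eta)$. Here $\varphi_y(\eta)$ is analytic in $(y,\eta)$ and is $O(|g(y)|+|\eta|)$. For $b=(\eta,E)$ near $0$, put

$$\Psi_y(b)=\Theta\big(Q_y((\varphi_y(\eta),\eta)+E\,\cdot)\big).$$

By Claim 2, the germ of $\Psi_y$ at $0$ is non-zero for every $y$.

We bound its order of vanishing. Let $\hat Q$ be $Q_y$ recentred at $(\varphi_y(0),0)$. The Taylor coefficients of $\Psi_y$ at $0$ are universal polynomials in the coefficients of $\hat Q$ and in $1/\det\partial_\xi\hat Q(0)$. By Hilbert's basis theorem, the ideal they generate is generated by those of order at most some $B\ge1$. This $B$ depends only on $d$ and the $d_j$. Thus the Taylor polynomial of $\Psi_y$ of degree $B$ is non-zero for every $y$. By compactness, its norm is bounded below.

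Let $\mathcal G$ be the grid of all $b$ with entries in $\{0,1,\dots,B\}$. The maximum modulus over $\mathcal G$ is a norm on polynomials of degree at most $B$. The Taylor remainder on $\varepsilon\mathcal G$ is $O(\varepsilon^{B+1})$. So there is $c_1>0$ such that, for all small $\varepsilon>0$,

$$\max_{b\in\mathcal G}|\Psi_y(\varepsilon b)|\ge c_1\varepsilon^B.\tag{8}$$

We can now define $\Pi$. Put $\varepsilon=\max_j|g_j(y)|$ and $J=2\mu B+1$. If $\varepsilon=0$, return $y$. Otherwise proceed as follows.

1. For each $b=(\eta,E)\in\mathcal G$, start at $\xi=0$ and apply $\xi\leftarrow\xi-Q_y(\xi,\varepsilon\eta)$ exactly $J$ times. Put $c_b=(\xi,\varepsilon\eta)$ and $P_b=Q_y(c_b+\varepsilon E\,\cdot)$.
2. Choose $b$ with the largest $|\Theta(P_b)|$. Compute $z$ from (6), with $P=P_b$ and $t=\varepsilon^J$.
3. Put $(\xi',\eta')=c_b+\varepsilon Ez$, and return $\Pi(y)=y+N_y\xi'+W\eta'$.

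The map iterated in item 1 has the fixed point $\varphi_y(\varepsilon\eta)=O(\varepsilon)$. Where $|\xi|=O(\varepsilon)$, its Lipschitz constant is $O(\varepsilon)$. The final error is therefore $O(\varepsilon^{J+1})$. Hence the $P_b$ stay bounded, and

$$P_b(0)=O(\varepsilon t),\qquad \Theta(P_b)=\Psi_y(\varepsilon b)+O(\varepsilon^{J+1}).$$

By (8), the chosen $b$ has $|\Theta(P_b)|\ge c_1\varepsilon^B/2$ when $\varepsilon$ is small. By (7), $t|a_j|=O(\varepsilon^{\mu B+1})$. As $H$ has no terms of degree below two,

$$H\Big(t\operatorname{Re}\sum a_j\Big)=O(\varepsilon^{2\mu B+2})=O(\varepsilon t).$$

Choosing $\delta$ small makes $\varepsilon$ small, and then all $|\chi_j|\le t$. So (6) applies and $g(\Pi(y))=0$. Both $c_b$ and $z$ are $O(\varepsilon)$, which gives (3).

The coefficients of $Q_y$ are found by interpolation from a bounded number of values of $g$. Forming $N_y$, the interpolation points and the output costs $O(n)$ operations. Everything else is a fixed formula in the coefficients of $Q_y$. This proves (a).

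*Step 5 (Growth).* For $x\in D$ and small $u\in\mathcal T_x$ we have $g(x+u)=O(|u|^2)$. By (3) and the Lipschitz assumptions, there is $K_1>0$ such that

$$|\psi(\Pi(x+u))-\psi(x)-D\psi(x)u|\le K_1|u|^2,\qquad\psi\in\{f,s_1,\dots,s_p\}.$$

Take $\kappa=4K_1$ and $u=v/C+\kappa\sigma w/C^2$. The solutions of (2) are continuous on the compact set $D$, and so are bounded. For large $C$ we thus have $|u|\le2\sqrt\sigma/C$ throughout $D$, and the error above is at most $\kappa\sigma/C^2$. By (2),

$$Ds_l\,u=s_l\Big(\frac{\rho_l}C+\frac{\kappa\sigma\tau_l}{C^2}\Big)+\frac{\kappa\sigma}{C^2}.$$

The last term absorbs the error. Hence, for large $C$,

$$s_l(T^C(x))\ge s_l(x)\Big(1+\frac{\rho_l}C+\frac{\kappa\sigma\tau_l}{C^2}\Big)\ge\frac{s_l(x)}2.\tag{9}$$

Together with (3), this gives $T^C(x)\in D$. Finally, for large $C$,

$$f(T^C(x))-f(x)\ge\frac\sigma C-\frac{\kappa\sigma\,(1+|Df\,w|)}{C^2}\ge\frac\sigma{2C}.$$

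All thresholds are independent of $x$. ∎

Since the constant is uniform, one fixed transformation can be iterated.

**Theorem 2:** *In the setting of Theorem 1, let $f$ and the $s_l$ be analytic near $D$, and fix $C\ge C_0$. Then every sequence $x^{t+1}=T^C(x^t)$ in $D$ converges. If all $s_l(x^0)>0$, its limit satisfies the Karush–Kuhn–Tucker conditions for maximizing $f$ on $D$.*

**Proof:** We use the standard Łojasiewicz argument [21] in square-root coordinates. By regularity,

$$\tilde D=\{(x,z)\in A\times\mathbb R^p:\ g(x)=0,\ s_l(x)=z_l^2\text{ for all }l\}$$

is a compact analytic manifold. For a tangent vector $(u,\dot z)$, (2) gives $Df\,u=\sum2z_l\rho_l\dot z_l$. So the gradient of $f$ on $\tilde D$ has norm at most $2\sqrt\sigma$.

Let $f^*=\lim f(x^t)$ and $e_t=f^*-f(x^t)$. If some $e_t=0$, then $\sigma(x^t)=0$ and the sequence is constant from then on. Otherwise, Łojasiewicz's gradient inequality on $\tilde D$ gives $\theta\in(0,1)$ and $c>0$ with $e_t^\theta\le c\sqrt{\sigma(x^t)}$ for large $t$. By concavity and (5),

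$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)\,e_t^{-\theta}\,\frac{\sigma(x^t)}{2C}\ge\frac{1-\theta}{2Cc}\sqrt{\sigma(x^t)} .$$

Hence $\sum\sqrt{\sigma(x^t)}<\infty$. Since $|x^{t+1}-x^t|=O(\sqrt{\sigma(x^t)})$, the sequence has a limit $x^*$, and $\sigma(x^*)=0$. Thus $s_l\rho_l=0$ at $x^*$ for all $l$.

Now let all $s_l(x^0)>0$, and suppose that $\rho_l(x^*)>0$ for some $l$. Then $s_l(x^*)=0$. But by (9), the numbers $s_l(x^t)$ are positive and eventually increasing, a contradiction. So all $\rho_l(x^*)\le0$, and (2) gives the stated conditions. ∎

## 3. Comments

1. If $D=\Delta$, one can take $\Pi$ to be the identity and $\kappa=0$. Then (4) is the map (1) with $C_i=C-\sum_jx_{ij}\partial_{ij}f$.

2. System (2) costs $O(n)$ operations when $m$ and $p-n$ are fixed. Write its second equation with one multiplier for each simplex and one for each $g_j$. The coordinates of $u$, the first $n$ entries of $\rho$ and the simplex multipliers can be eliminated explicitly. This leaves $m+p-n$ linear equations.

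3. Growth in (5) is strict unless $x$ is a stationary point of $f$ on its face of $D$. Such points are fixed by $T^C$.

4. Suppose that the leading forms define a smooth complex complete intersection, as generic forms do. Then the rank is at least $n-r-m+1$. Indeed, take $j$ with $\lambda_j\ne0$. A critical cone of $F_\lambda$ of dimension at least $m$ would contain a non-zero common zero of the $m-1$ forms other than $F_j$. By Euler's identity, this would be a singular point of the intersection. Also, for smooth $s_l$, Sard's theorem gives regularity for almost all constant terms in $g$ and $s_{n+1},\dots,s_p$.

5. As in Birch's theorem, Step 1 makes $R(d,m)$ extremely large, and the operation counts inherit this. The numbers $\delta,K,\kappa,C_0$ come from compactness and depend on the problem. We claim no numerical advantage over Newton's method. We do not know whether the roots can be avoided in every degree, or whether the rank hypothesis can be dropped.

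## 4. Variations

The formula can imitate the usual implicit return to the manifold to any prescribed order. Let $y^*=y+N_y\varphi_y(0)$. This is the nearby point where the normal space through $y$ meets $\{g=0\}$.

**Theorem 3:** *Under the assumptions of Theorem 1, for each $j\ge1$ there is a formula $\Pi_j$ such that, for $y\in A$ near $D$,*

$$g(\Pi_j(y))=0,\qquad|\Pi_j(y)-y^*|=O(|g(y)|^{j+1}).$$

*Theorems 1(b) and 2 hold with $\Pi_j$ in place of $\Pi$.*

**Proof:** Apply $\xi\leftarrow\xi-Q_y(\xi,0)$ $j$ times, starting from $0$, and put $y'=y+N_y\xi$. As in Step 4, both $|y'-y^*|$ and $|g(y')|$ are $O(|g(y)|^{j+1})$. Set $\Pi_j(y)=\Pi(y')$. The estimate follows from (3). Moreover $\Pi_j$ itself satisfies (3), which is the only property of $\Pi$ used in Step 5 and in Theorem 2. ∎

**Remark:** A fixed number of linear equations may be added by including them in the definition of $A$. Rank and regularity are then measured on the smaller space, and the proofs are unchanged.

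## 5. Application to Minimum Information Discrimination

In [3], the divergence $I(x\|q)=\sum x_i\log(x_i/q_i)$ is decreased inside a region given by linear and quadratic inequalities. Training on a quadratic equation is only sketched there. We can impose equations of any degree.

Let $r=1$, let all $q_i>0$, and fix a floor $0<\omega<1/n$. Minimize $I(x\|q)$ over the $x\in\Delta$ with

$$x_i\ge\omega,\qquad\sum_ix_i^j=c_j\quad(j=2,\dots,d).\tag{10}$$

These equations prescribe the Rényi entropies of orders $2,\dots,d$.

The substitution $x_i=\omega+(1-n\omega)x_i'$ puts the problem in the form of Section 1, and $f=-I$ is analytic near the domain. The leading forms are multiples of the power sums on the hyperplane $\sum x_i=0$, one in each degree. At a critical point of the $j$-th form, all the $x_i^{j-1}$ are equal. Its critical set thus lies in a finite union of lines, and the rank is at least $n-2$. The domain is regular for almost all $(c_j)$.

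**Iterative scheme:** Let $n\ge R(d,d-1)+2$ and let the domain be regular and non-empty. Start at a point satisfying (10) with all $x_i>\omega$, and iterate (4) with a fixed $C\ge C_0$. Every iterate satisfies (10) exactly, the divergence never increases, and the sequence converges to a Karush–Kuhn–Tucker point. For fixed $d$, a step uses $n$ logarithms for the gradient, $O(1)$ real roots and $O(n)$ other operations.

## 6. Summary

We extended the growth theorem of [3] from inner points to all points of a regular manifold defined by high-rank polynomial equations of any degree. The transformation is a finite formula in real radicals, with cost linear in the number of variables apart from evaluations of the data. One constant serves the whole manifold, and for analytic data the iterates converge. Bringing the rank threshold down to a practical size remains open.
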